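\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,bbm}
\usepackage[round]{natbib}
\usepackage{enumerate}
\usepackage[a4paper, total={6in, 8in}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{remark}{Remark}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\HW}{\mathrm{HW}}
\newcommand{\PV}{\mathrm{PV}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{How conservative can Huber-White inference be in pseudo-observation-based regression?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Huber-White estimator overestimates the covariance of regression estimates based on Kaplan-Meier pseudo-observations. We determine how large this bias can be. For a linear hypothesis of rank $r$, let $\rho_1\le\dots\le\rho_r\le 1$ be the eigenvalues of the true covariance relative to the Huber-White limit, and let $S(t)$ be the probability of surviving the time point of interest. We prove that
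\[\rho_2\cdots\rho_r\ge S(t)\qquad\text{and}\qquad \rho_1\cdots\rho_r\ge S(t)(1-R^2),\]
where $R^2$ measures covariate imbalance among the survivors. The inequalities hold for all survival and competing risks estimands, link functions, censoring distributions and dimensions. They are also the only constraints, even within the logistic model. As a consequence, we obtain all possible limit distributions of the Wald-type statistic and the exact worst-case level and average power of the test. The test loses at most $1-\log S(t)$ degrees of freedom, however many restrictions are tested. Our main tool is a determinant inequality for random matrices dominated by an increasing matrix function.
\end{abstract}

\section{Introduction}
In the regression approach of \citet{andersen2003}, a censored response is replaced by jackknife pseudo-observations. These are dependent, and the dependence contributes to the limiting covariance of the parameter estimates \citep{jacobsen2016,overgaard2017}. \citet{mack2025} proved that the Huber-White estimator and the naive bootstrap both miss this contribution, and they developed valid tests for general linear hypotheses from a corrected estimator. They caution that the uncorrected test can lose power, and they observe that its conservativeness is somewhat more visible for a multi-parameter hypothesis. Since the corrected estimator must be implemented separately for each estimand, the uncorrected test is still their recommended fallback. This raises the question of how much can be lost by using it. In particular, does the loss accumulate as more parameters are tested?

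Earlier work gives formulas for the bias and determines its sign. \citet{jacobsen2016} and \citet{overgaard2018} did so for survival probabilities and cumulative incidences, and \citet{blanche2023} for logistic regression with censoring weights. The most general result is due to \citet{overgaard2024}, who treats arbitrary outcomes in a competing risks model and three weighting methods. The sign reflects the principle that estimating a nuisance parameter can reduce a variance \citep{pierce1982,henmi2004,lok2021}. This principle confines each variance ratio to $[0,1]$. We are not aware of a general bound on the size of the bias, or of a result that links its sizes in different directions.

In this article we show that these sizes are strongly linked. After one direction is set aside, the \emph{product} of all remaining variance ratios is at least the survival probability $S(t)$. In several common models no direction has to be set aside. For example, in a log-linear model for the survival probability, the Huber-White confidence ellipsoid for any number of slopes has asymptotically at most $S(t)^{-1/2}$ times the correct volume. We also prove a converse, so that the attainable variance ratios are characterized completely.

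Section~\ref{sec:model} introduces the setting and states the results we build on. Section~\ref{sec:bias} presents the inequalities and their converse. Their consequences for hypothesis tests are derived in Section~\ref{sec:tests} and evaluated in Section~\ref{sec:numbers}, and Section~\ref{sec:discussion} contains a discussion. The underlying matrix inequalities are stated in Appendix~\ref{app:det}, and all proofs are collected in Appendix~\ref{app:proofs}.

\section{Model, notation, and known results}\label{sec:model}
Let $T>0$ be an event time, $\varepsilon$ an event type taking finitely many positive integer values, $Z$ a covariate vector and $L>0$ a censoring time. Write $S(s)=P(T>s)$ and $G(s)=P(L>s)$, and fix $t>0$. The response $V$ is a bounded function of $(T\wedge t,\varepsilon\ind\{T\le t\})$. This covers survival probabilities, cumulative incidences, restricted means and restricted time lost. Note that $V$ is constant on $\{T>t\}$. The model and the testing problem are
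\[E(V\mid Z)=\mu(\beta_0,Z),\qquad H_0:C\beta_0=b\ \text{ vs. }\ H_1:C\beta_0\ne b,\]
where $\beta_0$ lies in an open subset of $\mathbb R^q$ and $C\in\mathbb R^{r\times q}$ has rank $r$.

From $n$ i.i.d.\ right-censored observations, $E(V)$ is estimated by
\[\hat\theta_n=\frac1n\sum_{k=1}^n V_k\frac{\ind\{L_k\ge T_k\wedge t\}}{\hat G_n((T_k\wedge t)-)},\]
with $\hat G_n$ the Kaplan-Meier estimator of $G$ in which events precede tied censorings. For the estimands above this is the usual Kaplan-Meier or Aalen-Johansen based estimator. With the leave-one-out versions $\hat\theta_n^{(k)}$, the pseudo-observations are $\hat\theta_{n,k}=n\hat\theta_n-(n-1)\hat\theta_n^{(k)}$. For a chosen $\mathbb R^q$-valued function $A$, let $\hat\beta_n$ be a consistent solution of
\[\sum_{k=1}^nA(\beta,Z_k)\big(\hat\theta_{n,k}-\mu(\beta,Z_k)\big)=0 .\]
We write $\partial$ for differentiation with respect to $\beta$, $a^{\otimes2}=aa^T$, and $\preceq$ for the Loewner order. Let $M=-E(A(\beta_0,Z)\partial\mu(\beta_0,Z))$ and let $\hat M_n$ be its empirical version at $\hat\beta_n$. The Huber-White estimator of the limiting covariance of $\sqrt n\,C(\hat\beta_n-\beta_0)$ is
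\[\hat\Gamma_n^{\HW}=\frac1n\sum_{k=1}^n\big(C\hat M_n^{-1}A(\hat\beta_n,Z_k)\big)^{\otimes2}\big(\hat\theta_{n,k}-\mu(\hat\beta_n,Z_k)\big)^2 .\]

To describe its limit, let $\nu$ be the finite measure $d(1/G)$ on $(0,t)$ and put
\[B=-CM^{-1}A(\beta_0,Z),\qquad m(s)=E(V\mid T>s),\qquad \xi(s)=(V-m(s))\ind\{T>s\}.\]
Define
\begin{align}
\tilde\Gamma&=E\big((B(V-\mu(\beta_0,Z)))^{\otimes2}\big)+\int E\big((B\xi(s))^{\otimes2}\big)\,\nu(ds),\label{eq:tilde}\\
\Gamma&=\tilde\Gamma-\int\frac{\big(E(B\xi(s))\big)^{\otimes2}}{S(s)}\,\nu(ds).\label{eq:true}
\end{align}

\begin{assumption}\label{ass}
\begin{enumerate}[(a)]
\item $L$ is independent of $(T,\varepsilon,Z)$, and $S(t)G(t)>0$.
\item $A$ and $\mu$ are continuously differentiable in $\beta$. Near $\beta_0$, the functions $A$ and $A\mu$ are dominated square integrable, and $\partial A$, $\mu\,\partial A$ and $A\,\partial\mu$ are dominated integrable.
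\item $M$ is invertible and $\Gamma$ is positive definite.
\end{enumerate}
\end{assumption}

This assumption is in force throughout. In the next theorem, the convergence statements are due to \citet{overgaard2017} and \citet{mack2025}, and the explicit form of the limits is from Corollary~1 and Theorem~2 of \citet{overgaard2024}. No continuity of $S$ or $G$ is required.

\begin{theorem}\label{thm:known}
As $n\to\infty$, we have $\sqrt n\,C(\hat\beta_n-\beta_0)\xrightarrow{d}N_r(0,\Gamma)$ and $\hat\Gamma_n^{\HW}\xrightarrow{p}\tilde\Gamma$.
\end{theorem}

\citet{mack2025} also showed that the plug-in estimator of \citet{overgaard2017} yields a consistent estimator $\hat\Gamma_n^{\PV}$ of $\Gamma$, whereas resampling the pairs $(\hat\theta_{n,k},Z_k)$ approximates $N_r(0,\tilde\Gamma)$.

\section{The size of the Huber-White bias}\label{sec:bias}
Let $\rho_1\le\dots\le\rho_r$ be the eigenvalues of $\tilde\Gamma^{-1}\Gamma$. We call them the \emph{variance ratios}; they play the role of the generalized design effects of \citet{rao1981}. By \eqref{eq:true} they lie in $(0,1]$. We need one more quantity,
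\[R^2=\sup_{a\in\mathbb R^r}\frac{\big(E(a^TB\mid T>t)\big)^2}{E((a^TB)^2\mid T>t)}=1-\min_{a\in\mathbb R^r}E\big((1-a^TB)^2\mid T>t\big),\]
with $0/0=0$. It lies in $[0,1]$ and vanishes exactly when the weights $B$ average to zero among the survivors. It does not depend on the censoring distribution. Empty products are read as $1$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass},
\begin{equation}\label{eq:main}
\prod_{j=2}^r\rho_j\ \ge\ S(t)\qquad\text{and}\qquad \frac{\det\Gamma}{\det\tilde\Gamma}=\prod_{j=1}^r\rho_j\ \ge\ S(t)(1-R^2).
\end{equation}
\end{theorem}

Thus a large bias in one direction leaves less room for bias in the others. For instance, $\rho_j\ge S(t)^{1/(j-1)}$ for $j\ge2$, and $1-x\le-\log x$ gives
\begin{equation}\label{eq:df}
\sum_{j=1}^r(1-\rho_j)\le 1-\log S(t).
\end{equation}
The ratio of the volumes of the Huber-White and the corrected confidence ellipsoid for $C\beta_0$ converges to $(\rho_1\cdots\rho_r)^{-1/2}$. In the following cases it is therefore at most $S(t)^{-1/2}$ in the limit.

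\begin{corollary}\label{cor:links}
Let $V=\ind\{T>t\}$ and $\mu(\beta,Z)=\mu(\beta^TZ)$. Then $R^2=0$, and hence $\rho_1\cdots\rho_r\ge S(t)$, in each of these cases:
\begin{enumerate}[(a)]
\item the link is the logarithm, and the model has an intercept that $C$ does not involve;
\item the link is the identity and $C\beta_0=0$;
\item $\mu'$ has no zeros, $C\beta_0=0$, and $\{\beta^TZ:C\beta=0\}$ is the set of all functions of some categorical covariate, or the set of constants.
\end{enumerate}
\end{corollary}

One might expect better bounds under light censoring, for a particular estimand, or under a null hypothesis of no effect. The next theorem rules this out. For $\vartheta\in(0,1)$, let $\mathcal R_r(\vartheta)$ be the set of all $(R^2,\rho_1,\dots,\rho_r)\in[0,1]^{r+1}$ with $\rho_1\le\dots\le\rho_r$ such that $\rho_2\cdots\rho_r\ge\vartheta$ and $\rho_1\cdots\rho_r\ge\vartheta(1-R^2)$.

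\begin{theorem}\label{thm:converse}
Fix $r\ge1$, $\vartheta\in(0,1)$ and any continuous $G$ with $0<G(t)<1$. Consider logistic models for $V=\ind\{T>t\}$ with one categorical covariate, $A=(\partial\mu)^T$ and $S(t)=\vartheta$, together with true hypotheses $C\beta_0=0$ of rank $r$ that do not involve the intercept. The closure of the set of resulting vectors $(R^2,\rho_1,\dots,\rho_r)$ is $\mathcal R_r(\vartheta)$. Points with $R^2=0$ are limits of models with $R^2=0$.
\end{theorem}

The proof chooses the distribution of $T$ to suit the target. The volume bound remains optimal even if both marginal distributions are prescribed.

\begin{theorem}\label{thm:marginals}
Fix any continuous $S$ with $0<S(t)<1$, and any $G$ with $G(t)>0$ and $G(s)<1$ for all $s>0$. Over all ranks $r$ and all models as in Corollary~\ref{cor:links}(a) with these marginal distributions,
\[\inf\ \det\Gamma/\det\tilde\Gamma=S(t).\]
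\end{theorem}

The inequalities carry over to the common variants of the method. In each part of the next result, the $\rho_j$ refer to the true covariance and the Huber-White limit of that variant, and Assumption~\ref{ass} is adapted accordingly.

\begin{proposition}\label{prop:variants}
\begin{enumerate}[(a)]
\item If the pseudo-observations are replaced by the censoring-weighted responses, that is, the summands of $n\hat\theta_n$, then \eqref{eq:main} holds. If instead the censoring weights multiply the whole contribution $A(\beta,Z_k)(V_k-\mu(\beta,Z_k))$, then \eqref{eq:main} holds with $B(V-\mu(\beta_0,Z))$ in place of $B$ in the definition of $R^2$.
\item If censoring is independent within each of $d$ strata defined by $Z$, and the pseudo-observations are computed within strata, then $\prod_{j>d}\rho_j\ge\prod_{l=1}^dP(T>t\mid\text{stratum }l)$.
\item If $d$ responses with time points $t_1,\dots,t_d$ are modeled jointly by adding their estimating functions, and the Huber-White estimator is clustered by subject, then $\prod_{j>d}\rho_j\ge\prod_{l=1}^dS(t_l)$.
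\end{enumerate}
\end{proposition}

\section{Hypothesis tests and the naive bootstrap}\label{sec:tests}
Consider the Wald-type statistic
\[Q_n^{\HW}=n(C\hat\beta_n-b)^T(\hat\Gamma_n^{\HW})^{-1}(C\hat\beta_n-b)\]
and the test that rejects if $Q_n^{\HW}>c_{r,\alpha}$, the $(1-\alpha)$-quantile of $\chi^2_r$. The corrected statistic $Q_n^{\PV}$ uses $\hat\Gamma_n^{\PV}$ instead. To treat level and power together, let $b=C\beta_0-n^{-1/2}h$, where $h\sim N_r(0,\sigma^2\Gamma)$ is independent of the data. For $\sigma=0$ this is $H_0$. For $\sigma>0$ the rejection probability is the local power averaged over all directions.

Below, $\le_{\mathrm{st}}$ is the stochastic order, and chi-squared variables in a sum are independent. Define
\[Q_*=\begin{cases}\big(S(t)(1-R^2)\big)^{1/r}\chi^2_r,& r=1\text{ or }(1-R^2)^{r-1}\ge S(t),\\[1mm] (1-R^2)\chi^2_1+S(t)^{1/(r-1)}\chi^2_{r-1},&\text{otherwise.}\end{cases}\]

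\begin{theorem}\label{thm:law}
As $n\to\infty$, we have $Q_n^{\PV}\xrightarrow{d}(1+\sigma^2)\chi^2_r$ and $Q_n^{\HW}\xrightarrow{d}(1+\sigma^2)Q$, where $Q=\sum_{j=1}^r\rho_j\chi^2_{1,j}$. Moreover,
\begin{enumerate}[(a)]
\item $Q_*\le_{\mathrm{st}}Q\le_{\mathrm{st}}\chi^2_r$, and for all values of $S(t)\in(0,1)$ and $R^2\in[0,1]$ the lower bound is approached by the models of Theorem~\ref{thm:converse};
\item for a universal constant $c_0$,
\[\sup_{x}\big|P(Q\le x)-P(\chi^2_r\le x)\big|\le c_0\,\frac{1-\log S(t)}{\sqrt r}.\]
\end{enumerate}
\end{theorem}

By \eqref{eq:df}, $E(Q)\ge r-1+\log S(t)$. This is the sense in which at most $1-\log S(t)$ degrees of freedom are lost. Part (b) shows that the asymptotic losses in level and in average power vanish as the rank grows, uniformly over all models with a given $S(t)$. For a fixed rank, the worst case is explicit.

\begin{corollary}\label{cor:level}
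Fix $r$, $\sigma\ge0$ and $\vartheta\in(0,1)$. Over all models with $S(t)=\vartheta$, the infimum of the limiting rejection probability of the Huber-White test is
\[P\big((1+\sigma^2)\,\vartheta^{1/(r-1)}\chi^2_{r-1}>c_{r,\alpha}\big)\]
for $r\ge2$, and $0$ for $r=1$. Over the models that also have $R^2=0$, it is
\[P\big((1+\sigma^2)\,\vartheta^{1/r}\chi^2_{r}>c_{r,\alpha}\big).\]
\end{corollary}

\begin{remark}
The studentized naive bootstrap statistic of \citet{mack2025} has a conditional $\chi^2_r$ limit under their moment conditions. Comparing $Q_n^{\HW}$ with its quantiles therefore leads to the same limiting rejection probabilities. Their own bootstrap test uses $Q_n^{\PV}$ and is asymptotically exact.
\end{remark}

\section{Numerical illustration}\label{sec:numbers}
Table~\ref{tab} evaluates the formulas of Corollary~\ref{cor:level} for $\sigma=0$ and $\alpha=0.05$. Knowing only the sign of the bias, one could guarantee no more than $0$ in any cell.

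\begin{table}[ht]
\centering
\caption{Infimum of the asymptotic level (in \%) of the nominal 5\% Huber-White test.}\label{tab}
\vspace{2mm}
\begin{tabular}{|cl|rrrrr|}
\hline
$S(t)$ & Models & $r=1$ & $r=2$ & $r=3$ & $r=5$ & $r=10$\\ \hline
0.9 & $R^2=0$ & 3.9 & 4.3 & 4.4 & 4.6 & 4.7\\
0.9 & all & 0.0 & 1.0 & 1.6 & 2.3 & 3.0\\ \hline
0.5 & $R^2=0$ & 0.6 & 1.4 & 2.0 & 2.6 & 3.3\\
0.5 & all & 0.0 & 0.1 & 0.4 & 1.0 & 1.9\\ \hline
\end{tabular}
\end{table}

For an example with $R^2>0$, compare two equally likely groups by the difference of their values of any estimand. Let $p_0$ and $p_1$ be their probabilities of surviving $t$. Then $B=\pm2$ and $R^2=(p_1-p_0)^2/(p_1+p_0)^2$, so that \eqref{eq:main} becomes
\[\Gamma/\tilde\Gamma\ \ge\ \frac{2p_0p_1}{p_0+p_1}.\]
If $p_0=0.8$ and $p_1=0.9$, the Huber-White standard error is asymptotically less than 9\% too large, whatever the censoring distribution.

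\section{Discussion and recommendation}\label{sec:discussion}
The bias of the Huber-White estimator does not accumulate with the number of tested parameters. Its worst case depends on the probability of an event before $t$ and on the imbalance $R^2$. Although censoring causes the bias, light censoring does not improve the worst case. Our extremal models use covariates that nearly determine the event time, and the bias can be far smaller in ordinary data, as it is in the simulations of \citet{mack2025}.

The results suggest a simple check when the corrected estimator is unavailable. Since $\rho_1\ge\rho_1\cdots\rho_r$, up to factors $1+o_p(1)$,
\[Q_n^{\HW}\le Q_n^{\PV}\le \frac{Q_n^{\HW}}{S(t)(1-R^2)}.\]
Here $S(t)$ can be estimated by the Kaplan-Meier estimator. One can estimate $R^2$ by regressing the constant $1$ on the estimated weights $B$ among the subjects still at risk after $t$. A correction is then needed only if the critical value lies between the two bounds.

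Some limitations remain. All limits are taken in $n$ for a fixed model, so Theorem~\ref{thm:law}(b) does not cover a rank that grows with $n$, nor small-sample effects. The power statements concern averages over directions, and the loss against a particular alternative need not vanish with $r$. We do not claim that Proposition~\ref{prop:variants} is sharp, and we have not treated regression models for the censoring distribution.

\newpage
\appendix
\numberwithin{theorem}{section}
\section*{Appendix}
Appendix~\ref{app:det} states two inequalities that make no reference to pseudo-observations. Appendix~\ref{app:proofs} proves them and then the results of the main part.

\section{Determinant inequalities for nested random matrices}\label{app:det}
Let $T>0$ be any random variable with survival function $S$, let $S(t)>0$, and let $0<t_1,\dots,t_d\le t$.

\begin{lemma}\label{lem:det}
Let $K$ be a function from $(0,\infty)$ to the positive semidefinite $k\times k$ matrices that is nondecreasing, constant on $[t,\infty)$, and satisfies $E(K(T))=I$. Let $W$ be a random matrix with
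\[0\preceq W\preceq K(T),\qquad \rank(W)\le\sum_{l=1}^d\ind\{T\le t_l\}.\]
Then $I-E(W)\succeq S(t)K(t)$ and $\det(I-E(W))\ge\prod_{l=1}^dS(t_l)$.
\end{lemma}

The lemma is related to the lower bound of \citet{fiedler1971} for the determinant of a sum of matrices. Its proof telescopes log-determinants, a device familiar from \citet{lai1982}.

For the second result, let $\nu$ be a finite measure on $(0,t)$. Let $B_1,\dots,B_d$ be square integrable random vectors in $\mathbb R^r$, and let $\xi_1,\dots,\xi_d$ be bounded, jointly measurable real processes on $(0,t)$.

\begin{theorem}\label{thm:abstract}
Suppose that $\xi_l(s)=0$ for $s\ge T$, and that $\xi_l$ equals a non-random function $w_l$ on the event $\{T>t_l\}$. Put $\Xi=\sum_lB_l\xi_l$ and $D=\int(E\,\Xi(s))^{\otimes2}S(s)^{-1}\nu(ds)$. Let $N$ be positive definite with $N\succeq\int E(\Xi(s)^{\otimes2})\nu(ds)$. Then the eigenvalues $\rho_1\le\dots\le\rho_r$ of $I-N^{-1}D$ lie in $[0,1]$, and
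\begin{enumerate}[(a)]
\item $\prod_{j>d}\rho_j\ge\prod_{l=1}^dS(t_l)$;
\item if $d=1$ and $t_1=t$, then $\prod_{j=1}^r\rho_j\ge S(t)(1-R^2)$, with $R^2$ defined from $B=B_1$ as in Section~\ref{sec:bias}.
\end{enumerate}
\end{theorem}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
Let $F=1-S$. After enlarging the probability space, there is a uniform variable $U$ on $(0,1)$ with $T=F^{-1}(U)$ almost surely, so that $\{T\le s\}=\{U\le F(s)\}$. For $0\le p\le F(t)$ define
\[H(p)=I-E(W\ind\{U\le p\}).\]
Then $H(0)=I$, and $H(F(t))=I-E(W)$ because $W=0$ on $\{T>t\}$. From $E(K(T))=I$ and $W\preceq K(T)$ we get $H(p)\succeq E(K(T)\ind\{U>p\})$. By monotonicity of $K$, this gives for $0<p\le F(t)$
\[H(p)\succeq S(t)K(t)\succeq S(t)I\qquad\text{and}\qquad H(p)\succeq(1-p)K(F^{-1}(p)).\]
The first relation proves the first claim and shows that $H(p)$ is invertible.

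Take a partition of $[0,F(t)]$ containing all points $F(t_l)$, and let $p<p'$ be consecutive points. On $\{p<U\le p'\}$,
\[W\preceq K(F^{-1}(p'))\preceq\frac{H(p')}{1-p'},\qquad \rank(W)\le d(p'):=\#\{l:p'\le F(t_l)\}.\]
Hence $\tr(H(p')^{-1}W)\le d(p')/(1-p')$ on this event. Since $\log\det(I+X)\le\tr X$ for $X\succeq0$,
\[\log\det H(p)-\log\det H(p')\le E\big(\tr(H(p')^{-1}W)\ind\{p<U\le p'\}\big)\le d(p')\frac{p'-p}{1-p'}.\]
Summing over the partition and letting its mesh tend to zero yields
\[-\log\det(I-E(W))\le\sum_{l=1}^d\int_0^{F(t_l)}\frac{dp}{1-p}=-\sum_{l=1}^d\log S(t_l).\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:abstract}]
An invertible linear change of coordinates in $\mathbb R^r$ affects neither the $\rho_j$ nor $R^2$. We may therefore assume $N=I$ and $D=\diag(\lambda_1,\dots,\lambda_r)$ with $\lambda_j=1-\rho_j\ge0$. Let $\lambda_1,\dots,\lambda_k$ be the positive ones and $\Lambda=\diag(\lambda_1,\dots,\lambda_k)$. If $k=0$ there is nothing to prove. Define the bounded function $g=(g_1,\dots,g_k)^T$ and the matrix function $K$ by
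\[g_j(s)=\frac{E\,\Xi_j(s)}{\sqrt{\lambda_j}\,S(s)},\qquad K(s)=\int_{(0,s\wedge t)}g^{\otimes2}\,d\nu .\]
Then $E(K(T))=\int g^{\otimes2}S\,d\nu=I$.

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\nu)$. Let $\Pi$ be the random orthogonal projection onto the span of $\xi_1,\dots,\xi_d$, and define the symmetric matrix $W$ by $x^TWx=\|\Pi(x^Tg)\|^2$ for $x\in\mathbb R^k$. All $\xi_l$ vanish outside $(0,T)$, so $0\preceq W\preceq K(T)$.

For $x\in\mathbb R^k$, let $y\in\mathbb R^r$ be $\Lambda^{1/2}x$ padded with zeros. Then $E(y^T\Xi(s))=S(s)(\Lambda x)^Tg(s)$, and therefore
\begin{equation}\label{eq:dual}
x^T\Lambda x=E\langle x^Tg,y^T\Xi\rangle,\qquad E\|y^T\Xi\|^2\le y^Ty=x^T\Lambda x .
\end{equation}
Since $y^T\Xi$ lies in the range of $\Pi$, the Cauchy-Schwarz inequality gives
\[x^T\Lambda x\le\big(x^TE(W)x\big)^{1/2}(x^T\Lambda x)^{1/2}.\]
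Thus $\Lambda\preceq E(W)\preceq I$, and all $\rho_j$ lie in $[0,1]$.

(a) We may assume $k>d$. Choose a $k\times(k-d)$ matrix $O$ with orthonormal columns such that $\langle x^Tg,w_l\rangle=0$ for all $l$ and all $x$ in the range of $O$. The projection $\Pi(x^Tg)$ is a linear function of the $d$ numbers $\langle x^Tg,\xi_l\rangle$. For $x$ in the range of $O$, the $l$th number vanishes on $\{T>t_l\}$. Hence $\rank(O^TWO)\le\sum_l\ind\{T\le t_l\}$. Lemma~\ref{lem:det}, applied to $O^TKO$ and $O^TWO$, gives
\[\det\big(O^T(I-\Lambda)O\big)\ge\det\big(I-E(O^TWO)\big)\ge\prod_{l=1}^dS(t_l).\]
By Poincar\'e's separation theorem, the $i$th smallest eigenvalue of $O^T(I-\Lambda)O$ is at most $\rho_{i+d}$. As $\rho_j=1$ for $j>k$, (a) follows.

(b) Now $W=u^{\otimes2}$ with $u=\langle g,\xi_1\rangle/\|\xi_1\|$, where $u=0$ if $\|\xi_1\|=0$. On $\{T>t\}$, both $\|\xi_1\|$ and $u=:u_0$ are non-random. With $\zeta=\|\xi_1\|\,y^TB$, \eqref{eq:dual} reads
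\[x^T\Lambda x=E(\zeta\,x^Tu\,\ind\{T\le t\})+x^Tu_0\,E(\zeta\ind\{T>t\}),\qquad E(\zeta^2)\le x^T\Lambda x .\]
The definition of $R^2$ gives $(E(\zeta\ind\{T>t\}))^2\le R^2S(t)E(\zeta^2\ind\{T>t\})$. We apply the Cauchy-Schwarz inequality to the first expectation and then to the sum of the two terms, and obtain
\[x^T\Lambda x\le\Big(x^TE(W\ind\{T\le t\})x+R^2S(t)(x^Tu_0)^2\Big)^{1/2}(x^T\Lambda x)^{1/2}.\]
With $H=I-E(W\ind\{T\le t\})$, this means $I-\Lambda\succeq H-R^2S(t)u_0^{\otimes2}$.

Lemma~\ref{lem:det}, applied to $W\ind\{T\le t\}$, shows that $\det H\ge S(t)$ and $H\succeq S(t)K(t)\succeq S(t)u_0^{\otimes2}$. Hence $H-R^2S(t)u_0^{\otimes2}\succeq0$ and $S(t)u_0^TH^{-1}u_0\le1$. We conclude that
\[\prod_{j=1}^r\rho_j=\det(I-\Lambda)\ge\det(H)\big(1-R^2S(t)u_0^TH^{-1}u_0\big)\ge S(t)(1-R^2).\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The process $\xi$ is bounded and vanishes for $s\ge T$. It is non-random on $\{T>t\}$ because $V$ is constant there. By \eqref{eq:tilde} and \eqref{eq:true}, Theorem~\ref{thm:abstract} applies with $d=1$, $N=\tilde\Gamma$ and $D=\tilde\Gamma-\Gamma$.
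\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:links}]
Suppose $\gamma\in\mathbb R^q$ satisfies $C\gamma=0$ and $\mu(\beta_0^TZ)=\mu'(\beta_0^TZ)Z^T\gamma$. Then
\[E(B\ind\{T>t\})=-CM^{-1}E\big(A(\beta_0,Z)\partial\mu(\beta_0,Z)\big)\gamma=C\gamma=0,\]
so $R^2=0$. In case (a), take the unit vector of the intercept. In case (b), take $\gamma=\beta_0$. In case (c), $(\mu/\mu')(\beta_0^TZ)$ is a function of the categorical covariate, or a constant, and thus equals $Z^T\gamma$ for some $\gamma$ with $C\gamma=0$.
\end{proof}

The next two proofs use saturated models. Let $Z$ be categorical with level probabilities $\pi_j$, let $\mu(\beta,j)=\mu(\beta_j)$ and $A=(\partial\mu)^T$, and let $C_j$ be the $j$th column of $C$. Then $M$ is diagonal and
\begin{equation}\label{eq:saturated}
B=\frac{C_j}{\pi_j\,\mu'(\beta_{0,j})}\qquad\text{on }\{Z=j\}.
\end{equation}
In this parametrization, $C$ does not involve the intercept if $C\mathbf 1=0$. For $V=\ind\{T>t\}$ with all conditional means in $(0,1)$, the first term of \eqref{eq:tilde} is positive definite. It is a lower bound for $\Gamma$ by the Cauchy-Schwarz inequality, so Assumption~\ref{ass} holds in the models below.

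\begin{proof}[Proof of Theorem~\ref{thm:converse}]
One inclusion follows from Theorem~\ref{thm:main}. For the other, fix a target $(R_0^2,\varrho_1,\dots,\varrho_r)\in\mathcal R_r(\vartheta)$ with $R_0\ge0$. We may assume that all $\varrho_j\in(0,1)$ and that both inequalities are strict. Indeed, by concavity of the geometric mean, this is achieved by an arbitrarily small step towards $(c,\dots,c)$, where $\vartheta^{1/r}<c<1$.

\emph{Step 1: the constants.} Put $P_1=1-2\delta$ and $P_{i+1}=\varrho_{i+1}P_i$ for $1\le i<r$, with $\delta>0$ so small that $P_r>\vartheta$ and $\varrho_1P_r>\vartheta(1-R_0^2)$. Let $m_i=\vartheta/P_i\in(0,1)$. For the levels $-1,0,1,\dots,r+2$ define the probabilities
\[\pi_{-1}=\pi_0=\delta,\qquad\pi_i=P_i-P_{i+1}\ \ (1\le i<r),\qquad\pi_r=P_r-\vartheta,\qquad\pi_{r+1}=\pi_{r+2}=\vartheta/2 .\]
The continuous function
\[\lambda(x)=\frac{((1-m_r)x+m_rR_0)^2}{(1-m_r)x^2+m_r}\]
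has minimum $0$ and supremum $1-m_r(1-R_0^2)>1-\varrho_1$. Fix $x$ with $\lambda(x)=1-\varrho_1$. On the levels $j\ge1$, define $f(j)\in\mathbb R^r$ by $f_i(j)=\ind\{j=i\}$ for $i<r$, by $f_r(j)=0$ for $j<r$, and by
\[f_r(r)=-\frac{x}{m_r},\qquad f_r(r+1)=\frac{R_0+\sqrt{1-R_0^2}}{1-m_r},\qquad f_r(r+2)=\frac{R_0-\sqrt{1-R_0^2}}{1-m_r}.\]
Let $z_{-1}=-1/2$, $z_0=\dots=z_r=-1$ and $z_{r+1}=z_{r+2}=1$. The matrix $C$ with columns
\[C_j=\pi_jf(j)\ \ (j\ge1),\qquad C_{-1}=-4(C_{r+1}+C_{r+2}),\qquad C_0=-\sum_{j\ne0}C_j\]
has rank $r$ and satisfies $C\mathbf 1=Cz=0$. We set $f(0)=C_0/\delta$ and $f(-1)=0$.

\emph{Step 2: the models.} The measure $\nu$ is non-zero and has no atoms. For small $\eta>0$ we can thus choose $0<\tau_0<\dots<\tau_r<t$ such that $J_0=(0,\tau_0)$ and $J_i=[\tau_{i-1},\tau_i)$ satisfy $\nu(J_i)=\eta^{r+1-i}$ for $0\le i\le r$. For large $\ell$, let $\beta_0=\ell z$ and $\mu_j=1/(1+e^{-\ell z_j})$. Then $C\beta_0=0$. Given $Z=j$, let $T=t+1$ with probability $\mu_j$. Otherwise let $T=\tau_j$ if $1\le j\le r$, and $T=\tau_0$ for the remaining levels. The distribution of $Z$ is obtained from $\pi$ by multiplying $\pi_{r+1}$ and $\pi_{r+2}$ by a common factor and renormalizing, such that $S(t)=\vartheta$. This factor tends to $1$ as $\ell\to\infty$.

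\emph{Step 3: the variance ratios.} Let $\gamma=\mu_0(1-\mu_0)$. Then $\mu_j(1-\mu_j)=\gamma$ for $j\ge0$, while $\gamma/(\mu_{-1}(1-\mu_{-1}))\to0$ as $\ell\to\infty$. By \eqref{eq:saturated}, $\gamma B\to f(Z)$ on each level. In the limit, $Z$ has distribution $\pi$ and $V=\ind\{Z>r\}$. For $s\in J_i$ with $i\ge1$, the event $\{T>s\}$ becomes $\{Z\ge i\}$, and $(S(s),m(s))$ becomes $(P_i,m_i)$. For $s\ge\tau_r$ we have $\xi(s)=0$. Writing $Y_i=f(Z)(V-m_i)\ind\{Z\ge i\}$ in the limiting model, \eqref{eq:tilde} and \eqref{eq:true} give
\begin{align*}
\lim_{\ell\to\infty}\gamma^2\tilde\Gamma&=\sum_{i=1}^r\nu(J_i)E(Y_i^{\otimes2})+O(\nu(J_0)),\\
\lim_{\ell\to\infty}\gamma^2(\tilde\Gamma-\Gamma)&=\sum_{i=1}^r\nu(J_i)(EY_i)^{\otimes2}/P_i+O(\nu(J_0)),
\end{align*}
where the expectations and the implied constants do not depend on $\eta$.

Divide the $k$th row and column of both matrices by $\nu(J_k)^{1/2}$. This does not change the variance ratios. The $k$th coordinate of $Y_i$ vanishes for $i>k$. As $\eta\to0$, both matrices therefore converge to diagonal matrices, and only the term $i=k$ contributes to the $k$th diagonal entry. For $k<r$ the two entries are $\pi_km_k^2$ and $\pi_k^2m_k^2/P_k$, which gives the ratio $1-\pi_k/P_k=\varrho_{k+1}$. For $k=r$ they are
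\[P_r\big((1-m_r)x^2+m_r\big)\qquad\text{and}\qquad P_r\big((1-m_r)x+m_rR_0\big)^2,\]
which gives $1-\lambda(x)=\varrho_1$. The first limiting matrix is positive definite, so the variance ratios converge to the target when first $\ell\to\infty$ and then $\eta\to0$.

\emph{Step 4: the value of $R^2$.} Given $T>t$, the levels $r+1$ and $r+2$ are equally likely, and their total probability tends to $1$. On these levels only the last coordinate of $B$ can be non-zero, and it is proportional to $R_0\pm\sqrt{1-R_0^2}$. Hence
\[1-R^2=\min_aE\big((1-a^TB)^2\mid T>t\big)\ge P(Z>r\mid T>t)(1-R_0^2).\]
The choice $a=(0,\dots,0,\gamma(1-m_r)R_0)^T$ gives $1-R^2\le1-R_0^2+o(1)$, because $\gamma B$ stays bounded. Thus $R^2\to R_0^2$. If $R_0=0$, then $C_{r+1}+C_{r+2}=0$, $C_{-1}=0$ and $C_0+\dots+C_r=0$. In that case $E(B\ind\{T>t\})=\sum_jC_j/(1-\mu_j)=0$, so $R^2=0$ for every $\ell$ and $\eta$.
\end{proof}

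\begin{proof}[Proof of Theorem~\ref{thm:marginals}]
The lower bound is Corollary~\ref{cor:links}(a). Put $\vartheta=S(t)$ and choose $0=\tau_0<\dots<\tau_r=t$ with $S_j:=S(\tau_j)=\vartheta^{j/r}$. Let $J=j$ if $\tau_{j-1}<T\le\tau_j$, let $J=r+1$ if $T>t$, and write $\pi_j=P(J=j)$. Let $Z$ equal $J$ with probability $1-\eta$, and an independent copy of $J$ otherwise. Then $P(Z=j)=\pi_j$, and $\mu_j=P(T>t\mid Z=j)$ equals $\eta\vartheta$ for $j\le r$ and $1-\eta+\eta\vartheta$ for $j=r+1$. We use the saturated log-linear model and the $r$ slopes $\log\mu_j-\log\mu_{r+1}$. By \eqref{eq:saturated}, the $j$th coordinate of $B$, multiplied by $\pi_j\mu_j$, equals $\ind\{Z=j\}+O(\eta)$.

After this rescaling, $\tilde\Gamma$ and $\Gamma$ converge as $\eta\to0$ to matrices $\tilde\Gamma_*$ and $\Gamma_*$. To describe them, let $p_j(s)=P(J=j,T>s)$, $a\in\mathbb R^r$ and $a_{r+1}=0$. Since $a_J\xi(s)=-m(s)a_J\ind\{T>s\}$,
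\[a^T\tilde\Gamma_*a=\sum_{j=1}^ra_j^2\int m^2p_j\,d\nu,\qquad a^T\Gamma_*a=\int m(s)^2S(s)\Var(a_J\mid T>s)\,\nu(ds).\]
Splitting off one group at a time from the sum of squares gives
\[S(s)\Var(a_J\mid T>s)=\sum_{j=1}^r\frac{p_j(s)S_j}{p_j(s)+S_j}\big(a_j-E(a_J\mid J>j)\big)^2 .\]
The map $a\mapsto(a_j-E(a_J\mid J>j))_{j\le r}$ is triangular with unit diagonal. Therefore $\det\Gamma_*/\det\tilde\Gamma_*=\prod_{j=1}^r(1-x_j)$, where
\[x_j=\frac{\int m^2p_j^2/(p_j+S_j)\,d\nu}{\int m^2p_j\,d\nu}.\]
The denominators are positive because $\nu((0,s))>0$ for all $s>0$.

Let $v_j=\int_{(0,\tau_j)}m^2d\nu$. We have $p_j=\pi_j$ on $(0,\tau_{j-1})$, $p_j\le\pi_j$ everywhere, and $p_j=0$ from $\tau_j$ on. Thus $x_j\ge(1-\vartheta^{1/r})v_{j-1}/v_j$. Fix $\delta\in(0,1)$. For $j\ge\delta r$ we have $\tau_j\ge\min\{s:S(s)\le\vartheta^\delta\}>0$, so $v_j\ge c_\delta$ for a constant $c_\delta>0$ that does not depend on $r$. Consequently,
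\[\sum_{j=1}^r\Big(1-\frac{v_{j-1}}{v_j}\Big)\le\delta r+\frac1{c_\delta}\int m^2d\nu .\]
As $\delta$ is arbitrary, $r^{-1}\sum_jv_{j-1}/v_j\to1$ for $r\to\infty$. Since $r(1-\vartheta^{1/r})\to-\log\vartheta$, we obtain
\[\limsup_{r\to\infty}\prod_{j=1}^r(1-x_j)\le\limsup_{r\to\infty}\exp\Big(-\sum_{j=1}^rx_j\Big)\le\vartheta.\qedhere\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:variants}]
(a) By Corollary~1 and Theorem~2 of \citet{overgaard2024}, formulas \eqref{eq:tilde} and \eqref{eq:true} hold with $B\xi(s)$ replaced by $BV\ind\{T>s\}$ and by $B(V-\mu(\beta_0,Z))\ind\{T>s\}$, respectively. Apply Theorem~\ref{thm:abstract} with $\xi_1(s)=V\ind\{T>s\}$ in the first case and $\xi_1(s)=\ind\{T>s\}$ in the second.

(b) By the same results, $\tilde\Gamma=\sum_lN_l$ and $\tilde\Gamma-\Gamma=\sum_lD_l$. Here $N_l$ and $D_l$ are \eqref{eq:tilde} and the integral in \eqref{eq:true}, computed within stratum $l$ and multiplied by its probability. For $\eta>0$, Theorem~\ref{thm:abstract} applies to each pair $(N_l+\eta I,D_l)$. The block diagonal pair on $\mathbb R^{rd}$ thus has ratios in $[0,1]$, and their product without the $d$ smallest is at least the claimed bound. Restricting both quadratic forms to the vectors $(a,\dots,a)$ gives the pair $(\tilde\Gamma+d\eta I,\tilde\Gamma-\Gamma)$. By Poincar\'e's theorem, this does not decrease the $j$th smallest ratio. Now let $\eta\to0$.

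(c) Let $t=\max_lt_l$, and let $V_l$, $\mu_l$, $B_l$ and $\xi_l$ belong to the $l$th response, with $M$ summed over the responses. Let $\mathcal M$ be the counting process martingale of $L$. Given $(T,\varepsilon,Z)$, an integral $\int\psi\,G^{-1}d\mathcal M$ whose integrand $\psi$ is determined by these variables has mean zero and covariance $\int\psi^{\otimes2}d\nu$. Apply Theorem~1 of \citet{overgaard2024} to the one-parameter models $\mu_l(\beta_0,Z)+\gamma a(Z)$ with weight $a(Z)$, where $a$ runs through the non-zero coordinates of $B_l$. It shows that the $l$th estimating function, multiplied by $-CM^{-1}$, is asymptotically linear with influence function
\[B_l(V_l-\mu_l(\beta_0,Z))-\int_{(0,t)}\Big(B_l\xi_l(s)-\frac{E(B_l\xi_l(s))}{S(s)}\ind\{T>s\}\Big)\frac{\mathcal M(ds)}{G(s)}.\]
By the expansion of \citet{overgaard2017}, the pseudo-observations differ by $o_p(1)$, uniformly over subjects, from i.i.d.\ copies of $V_l-\int\xi_lG^{-1}d\mathcal M$. Summing over $l$ and taking second moments gives \eqref{eq:tilde} and \eqref{eq:true}, with $B\xi$ replaced by $\sum_lB_l\xi_l$ and $B(V-\mu)$ by $\sum_lB_l(V_l-\mu_l)$. As $\xi_l$ is non-random on $\{T>t_l\}$, Theorem~\ref{thm:abstract}(a) applies.
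\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
By Theorem~\ref{thm:known}, $\sqrt n(C\hat\beta_n-b)\xrightarrow{d}N_r(0,(1+\sigma^2)\Gamma)$. Slutsky's lemma gives both limits.

(a) The upper bound holds because $\rho_j\le1$. For the lower bound we use Corollary~1 of \citet{yu2011}: if $a$ and $a'$ are positive vectors and $(\log a_j)_j$ is majorized by $(\log a_j')_j$, then $\sum_ja_j\chi^2_{1,j}\le_{\mathrm{st}}\sum_ja_j'\chi^2_{1,j}$. In particular, replacing weights by their geometric mean makes the sum stochastically smaller \citep{okamoto1960}. By \eqref{eq:main}, this settles the first case in the definition of $Q_*$.

For $r\ge2$, the geometric mean $\bar\rho$ of $\rho_2,\dots,\rho_r$ is at least $c:=S(t)^{1/(r-1)}$. Hence
\begin{equation}\label{eq:drop}
Q\ge_{\mathrm{st}}\rho_1\chi^2_1+\bar\rho\chi^2_{r-1}\ge_{\mathrm{st}}c\chi^2_{r-1},
\end{equation}
which settles the case $R^2=1$. It remains to consider $0<1-R^2<c$. Let $\rho'=S(t)(1-R^2)/\bar\rho^{\,r-1}$. Then $\rho'\le\rho_1$ by \eqref{eq:main}, and $\rho'\le1-R^2<c\le\bar\rho$. The vectors $(\rho',\bar\rho,\dots,\bar\rho)$ and $(1-R^2,c,\dots,c)$ have equal products, so the logarithm of the first majorizes that of the second. This gives $Q\ge_{\mathrm{st}}Q_*$.

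In both cases, the weights of $Q_*$ together with $R^2$ form a point of $\mathcal R_r(S(t))$. Sharpness therefore follows from Theorem~\ref{thm:converse}.

(b) We may assume $r\ge3$. Let $f$ be the density of $\chi^2_{r-1}$. By \eqref{eq:drop}, the distance in question is at most the Kolmogorov distance between $c\chi^2_{r-1}$ and $\chi^2_r=\chi^2_{r-1}+\chi^2_1$. Conditioning on $\chi^2_1$ bounds the distance between $\chi^2_r$ and $\chi^2_{r-1}$ by $\sup_xf(x)$. Passing to logarithms bounds the distance between $\chi^2_{r-1}$ and $c\chi^2_{r-1}$ by $|\log c|\sup_xxf(x)$. By Stirling's formula, the two suprema are $O(r^{-1/2})$ and $O(r^{1/2})$. Since $|\log c|=-\log S(t)/(r-1)$, the claim follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:level}]
The lower bounds follow from \eqref{eq:drop} and from Theorem~\ref{thm:law}(a) with $R^2=0$. They are approached by applying Theorem~\ref{thm:converse} to the points $(1,0,\vartheta^{1/(r-1)},\dots,\vartheta^{1/(r-1)})$ and $(0,\vartheta^{1/r},\dots,\vartheta^{1/r})$ of $\mathcal R_r(\vartheta)$, where the first is read as $(1,0)$ if $r=1$.
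\end{proof}

\end{document}
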